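# Exact Boosting: Which Combinatorial and Non-decomposable Metrics Can Be Boosted Directly

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact boosting methods improve a score by evaluating the target metric itself instead of a surrogate. Margin theory bounds their generalization error, but does not say whether they can reach a small loss. This paper determines for which metrics they can, among all Lipschitz functions of the two class-conditional score distributions. Polynomially many approximate evaluations suffice to boost if and only if, near uninformative scores, the metric is polynomially far from depending on a single linear combination of those distributions. AUC, partial AUC, precision at k and the F-score pass this test. The Kolmogorov–Smirnov loss fails it, but passes once a margin is added. For the AUC, a greedy method suffices: if each stump is merged into the current ranking instead of added to the score, exact stagewise minimization converges at the rate of AdaBoost. On arbitrary data, it comes within a factor $9/\theta$ of the best margin-adjusted loss of any weighted vote, for every margin $\theta$ at once.

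## 1 INTRODUCTION

Classifiers are often judged by metrics that depend on the whole ranking they induce. Let $P$ and $Q$ be the laws of the features in the positive and negative classes, and let $(X,X')\sim P\times Q$. Three standard losses of a score $S$ are

$$\mathrm{AUC}(S)=\Pr\{S(X)<S(X')\}+\tfrac12\Pr\{S(X)=S(X')\},\tag{1}$$

$$\mathrm{KS}(S)=1-\sup_t\big(Q\{S\le t\}-P\{S\le t\}\big),\tag{2}$$

$$\mathrm{P@k}(S)=1-\pi\,\mathrm{TPR}_\alpha(S)/\min\{\alpha,\pi\}.\tag{3}$$

Here $\pi\in(0,1)$ is the proportion of positives. The quantity $\mathrm{TPR}_\alpha$ is the fraction of positives that fall in the top $\alpha\in(0,1)$ fraction of the population, with ties broken at random.

Csillag et al. (2022) proposed ExactBoost, which adds at each round the weighted stump that minimizes such a loss exactly. They introduced margin-adjusted losses, in which positive scores are lowered by $\theta$. For instance,

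$$\mathrm{AUC}_\theta(S)=\Pr\{S(X)-\theta\le S(X')\},$$

and $\mathrm{KS}_\theta$ replaces $P\{S\le t\}$ by $P\{S-\theta\le t\}$ in (2). They proved that a weighted vote with small margin-adjusted training loss generalizes.

This leaves the optimization question open. The defining property of a boosting algorithm is that it quickly drives the loss to zero whenever some vote separates the classes with a margin. Surrogate methods have this property. When can a method guided only by the exact metric have it?

The contributions of this paper are:

- a necessary and sufficient condition for a metric to be boostable from its own values (Theorem 2);
- a greedy, parameter-free algorithm on the exact AUC that converges exponentially fast and competes with the global minimum of $\mathrm{AUC}_\theta$ over votes (Theorem 1);
- a proof that the margin adjustment has an algorithmic role: if only votes may be evaluated, $\mathrm{AUC}_\theta$ allows boosting and $\mathrm{AUC}$ does not (Theorem 5).

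**Related Work.** RankBoost (Freund et al., 2003) converges by means of an exponential surrogate. Nock and Mansour (2024) boost decomposable losses without derivatives, using loss values at individual examples. Ferri et al. (2002) and Clémençon and Vayatis (2009) grow trees by AUC. The results closest to Theorem 1 are the branching-program boosters of Mansour and McAllester (2002) and, for the AUC, Long and Servedio (2007). These fit a separate weak learner at each node, whereas Theorem 1 uses one stump per round, chosen by the global AUC. The idea of pooling nearby cells and then splitting them, which appears here only in the analysis, comes from Mansour and McAllester.

For decomposable losses, learning from loss values is the subject of evolvability (Valiant, 2009). The misclassification error gives exactly the power of correlational statistical queries (Feldman, 2008), which do not support boosting (Feldman, 2011). Nonlinear losses such as the quadratic give the power of all statistical queries (Kearns, 1998; Feldman, 2009). Theorem 2 locates this boundary among all Lipschitz metrics. Nonlinearity alone is not the criterion, since KS is nonlinear. The lower bound uses hidden directions and moment matching (Diakonikolas et al., 2017) and a hypercontractive argument of Klartag and Regev (2011). The dichotomy of Bressan et al. (2026) answers a different question, namely which weak-learning guarantees can be amplified when the data are available.

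**Organization.** Section 2 describes the algorithm and the model of exact boosting. Section 3 states the theorems, Section 4 applies them to common metrics, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 OVERVIEW OF EXACT BOOSTING

Let $\mathcal H$ be a finite set of $\pm1$-valued base learners, closed under negation and containing the constants. A *vote* is a convex combination of elements of $\mathcal H$. For $\gamma\in(0,1]$, the pair $(P,Q)$ is *$\gamma$-separable* if some vote is at least $\gamma$ almost surely under $P$ and at most $-\gamma$ almost surely under $Q$.

Adding a weighted stump $h$ to a score $S$ preserves the ranking within $\{h=1\}$ and within $\{h=-1\}$. It only changes how these two lists interleave. Since the AUC depends on ranks alone, it is natural to allow every interleaving. A *merge* of $S$ along $h$ is a score

$$x\mapsto g_{h(x)}(S(x)),\qquad g_1,g_{-1}\text{ nondecreasing.}$$

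Let $S^h$ be the isotonic regression of the label on $S$ under $(P+Q)/2$, computed separately on $\{h=1\}$ and $\{h=-1\}$. By Lemma 1 in the Supplementary Material, $S^h$ has the smallest AUC loss among all merges along $h$.

**Algorithm 1** MergeBoost

```
function MergeBoost(P, Q, base learners H, rounds T)
    S ← 0
    for t = 1, ..., T do
        h ← argmin over h in H of AUC(S^h)
        S ← S^h
    end for
    return S
end function
```

Thus each round exactly minimizes (1) over all base learners and all merges. There are no example weights, step sizes or margin parameters. On $n$ points sorted by $S$, computing $S^h$ and its AUC takes time $O(n)$. A round over all stumps on $d$ features therefore takes time $O(dn^2)$.

To ask what *any* exact method can do, a general model is needed. Allow randomized scores, that is, Markov kernels from the features to $[-1,1]$. Let $p$ and $q$ be the laws of the score under $P$ and $Q$. For a signed measure $e$, write $\|e\|=\sup_t|e((-\infty,t])|$.

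**Definition 1.** A *metric* is a function $L(S)=L(p,q)\in[0,1]$ such that, for some $\Lambda\ge1$,

$$|L(p,q)-L(p',q')|\le\Lambda(\|p-p'\|+\|q-q'\|),$$

and such that $L(\delta_1,\delta_{-1})=0$ and $L_0:=\inf_uL(u,u)>0$.

The last two conditions say that a perfect classifier has zero loss and an uninformative score does not. An *evaluation with tolerance $\tau$* takes a score $S$ and returns any number within $\tau$ of $L(S)$.

**Definition 2.** A metric $L$ is *boostable* if some algorithm has the following property. Given $\mathcal H,\gamma,\varepsilon$, and with access to a $\gamma$-separable pair only through evaluations of $L$, it returns $S$ with $L(S)\le\varepsilon$ with probability at least $2/3$. The number of evaluations and $1/\tau$ must be polynomial in $|\mathcal H|$, $1/\gamma$ and $1/\varepsilon$.

## 3 THEORETICAL RESULTS

**Notation.** Write $P(g)=\int g\,dP$, and let $|e|$ be the variation measure of $e$. The letters $c$ and $C$ denote positive constants, universal unless stated otherwise, whose values may change between occurrences.

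### 3.1 Convergence result for AUC loss

**Theorem 1.** *For any $P$ and $Q$, the output $S_T$ of MergeBoost satisfies, for every vote $f$ and every $\theta\in(0,2]$,*

$$\mathrm{AUC}(S_T)\le\frac12e^{-\theta^2T/36}+\frac9\theta\,\mathrm{AUC}_\theta(f).\tag{4}$$

*In particular, $\mathrm{AUC}(S_T)\le\frac12e^{-\gamma^2T/9}$ if $(P,Q)$ is $\gamma$-separable.*

The theorem applies to empirical and population distributions alike. On separable data, $O(\gamma^{-2}\log(1/\varepsilon))$ rounds suffice, as for AdaBoost. On arbitrary data, a greedy method is compared with the global optimum of the objective of ExactBoost.

The reason is geometric. A ranking with loss $L$ can be coarsened, at a cost of order $\theta^2L$, so that a mass of order $\theta L$ of positive–negative pairs is tied. A good stump breaks those ties with advantage of order $\theta$, and for a suitable coarsening the gain exceeds the cost.

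### 3.2 Dichotomy for general metrics

Call $(p,q)$ *$r$-close* if $|p-q|\le rq$ as measures. Such pairs describe barely informative scores. For $w\in\mathbb R^2$ with $|w_1|+|w_2|=1$, let

$$\Delta_w(r)=\sup|L(p,q)-L(p',q')|,$$

where the supremum is over $r$-close pairs $(p,q)$ and $(p',q')$ with $w_1p+w_2q=w_1p'+w_2q'$. The *defect* of $L$ is

$$\Delta(r)=\inf_w\Delta_w(r).$$

It measures how far $L$ is, on $r$-close pairs, from being a function of one linear combination of $p$ and $q$.

**Theorem 2.** *A metric is boostable if and only if there is $K<\infty$ such that $\Delta(r)\ge r^K$ for all $r\in(0,1/2]$.*

No smoothness, convexity, monotonicity or rank invariance is assumed. Apart from Definition 1, the behavior of the metric on good scores is irrelevant. Both directions are quantitative.

**Theorem 3.** *Suppose $\Delta(\gamma/4)>0$, let $\varepsilon\in(0,1)$, and set $\tau=c\,\varepsilon\gamma^3\Delta(\gamma/4)^2/\Lambda^3$. A deterministic algorithm making $\mathrm{poly}(|\mathcal H|,1/\tau)$ evaluations with tolerance $\tau$ returns $S$ with $L(S)\le\varepsilon$ on every $\gamma$-separable pair.*

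The proof shows more. One weakly informative base learner lets the metric measure $P(g)$ and $Q(g)$ for every bounded $g$.

**Theorem 4.** *Let $N\ge1$ and $r,\tau\in(0,1]$, with $\Delta(r)<\tau/2$. Set*

$$k=\Big\lceil C\log\frac{2N\Lambda}{r\tau}\Big\rceil,\qquad \nu=\frac{C\gamma k^{12}}{r^4},$$

*and assume $\nu\le r/40$. There is a random pair $(P,Q)$ on at most $\gamma^{-2}$ binary features, $\gamma$-separable by stumps, and a way of answering evaluations with tolerance $\tau$, with the following property. The output $S$ of any algorithm making $N$ evaluations satisfies*

$$L(S)\ge L_0-2\Lambda\nu-\tau$$

*with probability at least $0.9$.*

### 3.3 The role of the margin

MergeBoost leaves the class of votes. Unless a margin adjustment is used, this is unavoidable.

**Theorem 5.** *Consider algorithms that evaluate and output only votes.*

*(i) Let $N\ge1$, $\tau\in(0,1]$, $k=\lceil C\log(2N/\tau)\rceil$ and $\gamma\le1/(Ck^{12})$. There is a random pair on at most $\gamma^{-2}$ binary features, $\gamma$-separable by stumps, and a way of answering evaluations of (1) with tolerance $\tau$, with the following property. The output $S$ of any algorithm making $N$ evaluations satisfies $\mathrm{AUC}(S)\ge\frac12-C\gamma k^{12}-\tau$ with probability at least $0.9$.*

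*(ii) Fix $\theta\in(0,4/5]$. On every $\gamma$-separable pair, $\mathrm{poly}(|\mathcal H|,1/\gamma,1/\varepsilon)$ evaluations of $\mathrm{AUC}_\theta$ with tolerance $\gamma^2\varepsilon/32$ suffice to find a vote $S$ with $\mathrm{AUC}(S)\le\varepsilon$.*

### 3.4 Subsampling and label noise

**Proposition 1.** *(i) Let $\mathcal H$ consist of all stumps on $\mathbb R^d$, and run each round of MergeBoost on $n$ fresh examples from each class. With probability at least $1-\delta$, the population bound (4) holds for all $f$ and $\theta$ with the additional term $C\theta^{-2}\sqrt{\log(2dnT/\delta)/n}$.*

*(ii) If MergeBoost is run on $(1-a)P+aQ$ and $bP+(1-b)Q$, where $a,b\ge0$ and $a+b<1$, then (4) still holds for the clean pair $(P,Q)$.*

Part (ii) covers random classification noise, which defeats convex potential boosters (Long and Servedio, 2010).

## 4 EXAMPLES

The partial AUC loss is $1-\alpha^{-1}\int_0^\alpha\mathrm{ROC}$, for a fixed $\alpha\in(0,1)$. The F-score loss and the weighted misclassification error refer to the classifier $\mathbf 1_{[S>0]}$.

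**Proposition 2.** *The following are metrics, and their defects satisfy these bounds for $r\le1$. The constant $c$ may depend on $\alpha$ and $\pi$.*

| Loss | Defect $\Delta(r)$ | Boostable |
|---|---|---|
| AUC, partial AUC | $\ge cr^2$ | yes |
| P@k | $\ge cr^2$ | yes |
| F-score | $\ge cr^2$ | yes |
| $\mathrm{KS}_\theta$, $0<\theta<1$ | $\ge cr^2$ | yes |
| KS | $0$ | no |
| Weighted misclassification error | $0$ | no |

The last row recovers the phenomenon found by Feldman (2011). The other rows separate metrics that look alike. KS and P@k both use a global threshold. The threshold of KS is chosen optimally, which makes the loss a function of $p-q$. The threshold of P@k is a quantile, which reveals more.

On two-valued scores the AUC is itself a function of $p-q$, so it is boostable only because scores may have a third level. Also, $\mathrm{KS}\le\sqrt{2\,\mathrm{AUC}}$ for the scores produced by MergeBoost (Section A.1.1). On separable data, KS can therefore be driven to zero by following the AUC, although not by following KS.

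## 5 CONCLUSION

Whether a metric can be boosted from its own values is decided by one local quantity, its defect. For the AUC, exact greedy minimization is itself a boosting algorithm once sums are replaced by merges.

The dichotomy counts evaluations, not running time. Its general algorithm needs pairs that witness the defect, and its lower bound uses adversarial errors within the tolerance, as is usual for statistical queries. The exponents have not been optimized. No claim is made about the convergence of the additive step of ExactBoost when $\theta>0$.

# Supplementary Material

## A Proofs and technical results

Subsection A.1 proves five lemmas. Subsection A.2 uses them to prove the results of Sections 3 and 4.

### A.1 Technical results

#### A.1.1 Error curves and optimal merges

The *error curve* of a discrete score joins the points $(Q\{S\ge t\},P\{S<t\})$ by segments. It runs from $(0,1)$ to $(1,0)$, and the area under it is $\mathrm{AUC}(S)$. It lies on or above the line $x+y=\mathrm{KS}(S)$, so $\mathrm{AUC}(S)\ge\mathrm{KS}(S)^2/2$.

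The first lemma is a two-list form of the known link between isotonic regression and the ROC convex hull (Fawcett and Niculescu-Mizil, 2007).

**Lemma 1.** *Let $S$ take finitely many values, and let $\Phi$ be the set of $[0,1]$-valued merges of $S$ along $h$. The error curve of $S^h$ is convex. Moreover, $\mathrm{AUC}(S^h)\le\mathrm{AUC}(S')$ for every discrete randomized score $S'$ such that $x\mapsto\Pr\{S'(x)\ge t\}$ lies in $\Phi$ for all $t$.*

*Proof.* Isotonic regression on a chain is given by the slopes of the greatest convex minorant of the cumulative sums (Barlow et al., 1972). Hence, for each $\lambda\in[0,1]$, its weak and strict superlevel sets at $\lambda$ maximize $(1-\lambda)P(\phi)-\lambda Q(\phi)$ over nondecreasing $\phi$ with values in $[0,1]$.

Apply this on each side of $h$. It follows that the error curve of $S^h$ is the lower-left boundary of the convex set $\{(Q(\phi),1-P(\phi)):\phi\in\Phi\}$. The error curve of $S'$ lies in this set. ∎

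**Lemma 2.** *Consider a convex error curve with finitely many segments and area $L>0$. Write its part in the open quadrant as $(a(z)e^z,a(z)e^{-z})$, $z\in\mathbb R$. Then $\int a^2=L$ and, for every $\beta>0$,*

$$\int a(z)a(z+\beta)\,dz\ge(1-\beta^2/6)L.$$

*Proof.* The area is $\frac12\int(y\,dx-x\,dy)=\int a^2$.

By convexity, the region of the quadrant above the curve is a finite intersection of half-planes $A_lx+B_ly\ge1$ with $A_l,B_l>0$. Therefore

$$g:=1/a=\min_l\,(A_le^z+B_le^{-z}).$$

On each piece $g''=g$, and $g'$ jumps downward between pieces. So $g''\le g$ as distributions. Also, $a$ and $a'$ are $O(e^{-|z|})$. Multiplying by $g^{-3}$ and integrating by parts gives $3\int g'^2g^{-4}\le\int g^{-2}$, that is, $\int a'^2\le L/3$. Finally,

$$L-\int a(z)a(z+\beta)\,dz=\frac12\int\big(a(z+\beta)-a(z)\big)^2dz\le\frac{\beta^2}2\int a'^2\le\frac{\beta^2L}6.\qquad∎$$

#### A.1.2 Multiplicative weights

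The next lemma is a batch form of Winnow (Littlestone, 1988).

**Lemma 3.** *Let $Z$ be a random vector in $[-1,1]^{\mathcal H}$ with $\langle\omega^*,Z\rangle\ge\gamma$ almost surely, for some probability vector $\omega^*$. Suppose that, for any probability vector $\omega$, each coordinate of*

$$g(\omega)=\mathbb E\big[Z\,\mathbf 1_{[\langle\omega,Z\rangle<\gamma/2]}\big]$$

*can be estimated within $\zeta=\gamma^2\varepsilon/16$. Then $O(\zeta^{-2}\log|\mathcal H|)$ such vector estimates suffice to find $\omega$ with $\mathrm{err}(\omega):=\Pr\{\langle\omega,Z\rangle<\gamma/2\}\le\varepsilon$.*

*Proof.* Run Hedge with the estimates $\hat g_t$ of $g(\omega_t)$ as gains. Its regret $\sum_{t\le T}\langle\omega^*-\omega_t,\hat g_t\rangle$ is $O(\sqrt{T\log|\mathcal H|})$ (Freund and Schapire, 1997).

If $\mathrm{err}(\omega_t)>\gamma\varepsilon/2$, the $t$-th term is at least $\gamma^2\varepsilon/4-2\zeta=2\zeta$. So, for $T=C\zeta^{-2}\log|\mathcal H|$, some iterate has error at most $\gamma\varepsilon/2$. For that iterate, $\max_h\hat g_{t,h}\le\gamma\varepsilon/2+\zeta$.

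Return the iterate $\omega$ that minimizes $\max_h\hat g_{t,h}$. Then

$$\gamma\,\mathrm{err}(\omega)\le\langle\omega^*,g(\omega)\rangle\le\gamma\varepsilon/2+2\zeta\le\gamma\varepsilon.\qquad∎$$

#### A.1.3 Hiding a direction on the sphere

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^m$, and let $\mu$ be the law of $\sqrt m\,x_1$ under $\sigma$. Throughout, $k$ and $m$ exceed a large constant. Since $\mu$ tends to the standard Gaussian, its density on $[-1,1]$ lies between $1/5$ and $1/2$, and $\mu\{|s|\le3/4\}\ge1/2$.

**Lemma 4.** *Let $\nu\in(0,1]$ and $\eta=\sqrt{\nu/(640k^6)}$. Let $a,b\in[-1,1]$ satisfy $|a+b|\ge\nu/2$. There are probability measures $\alpha,\beta$ on $[-\sqrt m,\sqrt m]$ and $s_0\in[0,3/4]$ such that:*

*(i) one of $\alpha,\beta$ is supported on $\{|s|\le s_0\}$ and the other on $\{|s|\ge s_0+\eta\}$;*

*(ii) $\Psi=a\alpha+b\beta-(a+b)\mu$ is supported on $[-1,1]$, has total variation at most $4$, and annihilates all polynomials of degree at most $k$;*

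*(iii) each of $\alpha,\beta$ is a multiple of $\mu$ plus a signed measure on $[-1,1]$ of total variation at most $4$.*

*If $-b<a\le0$, one can take $\alpha=\delta_0$ and $s_0=0$.*

*Proof.* By symmetry and a change of sign, assume $b\ge|a|$. Put $\kappa=a+b\ge\nu/2$ and $a_-=\max\{-a,0\}$.

If $a>0$, choose $s_0$ with $\mu\{|s|\le s_0\}=a/\kappa\le1/2$, and let $\alpha$ be $\mu$ conditioned on that interval. If $a\le0$, let $s_0=0$ and $\alpha=\delta_0$. Define

$$\Psi_0=a_-\Big(\frac{\delta_\eta+\delta_{-\eta}}2-\delta_0\Big)-\kappa\,\mu|_{\{s_0<|s|<s_0+\eta\}},\qquad E=\{s_0+\eta\le|s|\le1\}.$$

Let $R$ be a polynomial of degree at most $k$, and let $M=\max_{s_0\le|s|\le1}|R(s)|$. Markov's inequality states that $\max|R'|\le(2k^2/\ell)\max|R|$ on any interval of length $\ell$. Thus $|R'|\le8k^2M$ on $\{s_0\le|s|\le1\}$, and $|R|\ge M/2$ on a subinterval of length $1/(16k^2)$. Since $\eta\le1/(640k^2)$, at least half of that subinterval lies in $E$. Hence

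$$\int_E|R|\,d\mu\ge\frac M{320k^2}.$$

If $a_->0$, then $s_0=0$ and $|R''|\le k^4M$ on $[-1,1]$. In either case,

$$|\Psi_0(R)|\le\frac{\eta^2k^4M}2+\kappa\eta M\le\frac{\kappa M}{320k^2}\le\kappa\int_E|R|\,d\mu.$$

By the Hahn–Banach theorem, there is a function $\varphi$ on $E$ with $|\varphi|\le\kappa$ and $\int_ER\varphi\,d\mu=-\Psi_0(R)$ for all such $R$. Define $\beta$ by

$$b\beta=\kappa\,\mu|_{\{|s|\ge s_0+\eta\}}+\varphi\,\mu|_E+a_-\frac{\delta_\eta+\delta_{-\eta}}2.$$

Then $\beta\ge0$ and $\Psi=\Psi_0+\varphi\mu|_E$. Since $\Psi(1)=0$, the measure $\beta$ has mass one. This proves (i) and (ii). For (iii), note that $\beta-(\kappa/b)\mu$ is supported on $[-1,1]$ and $\kappa/b\le2$. ∎

For a signed measure $\rho$ on $[-\sqrt m,\sqrt m]$ and a unit vector $v$, let $\rho_v$ be the $\rho$-mixture of the uniform laws on the parallels $\{x:\sqrt m\langle v,x\rangle=s\}$ of the sphere. Note that $\mu_v=\sigma$.

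**Lemma 5.** *Let $\delta\in(0,1]$ and $m\ge Ck^3/\delta^2$. Let $\rho$ be a signed measure on $[-1,1]$ of total variation at most $4$. Let $g$ be a $[0,1]$-valued Borel function on the sphere, and let $v\sim\sigma$.*

*(i) With probability at least $1-2e^{-k}$, $|\rho_v(g)-\rho(1)\sigma(g)|\le\delta\sigma(g)+e^{-k}$.*

*(ii) If $\rho$ annihilates all polynomials of degree at most $k$, then $|\rho_v(g)|\le e^{-k}$ with probability at least $1-e^{-k}$.*

*Proof.* Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. By the formulas of Funk–Hecke and Laplace (Müller, 1966), the function $v\mapsto\rho_v(g)$ equals $\sum_j\lambda_j\Pi_jg$ in $L^2(\sigma)$, where

$$\lambda_j=\int G_j(s/\sqrt m)\,d\rho(s),\qquad G_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,W\big)^j.$$

Here $W$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$, and $G_j$ is a polynomial of degree $j$.

For $|t|\le m^{-1/2}$, the base of the power has modulus at most $\min\{1,m^{-1/2}+|W|\}$. Since $\|W\|_{L^k}\le C\sqrt{k/m}$, the assumption on $m$ gives

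$$|\lambda_j|\le4\Big(\frac\delta{100k}\Big)^{\min\{j,k\}}.$$

In particular, $|\lambda_j|\le e^{-3k}$ for $j>k$. Under the hypothesis of (ii), $\lambda_j=0$ for $j\le k$, and Chebyshev's inequality proves (ii).

For (i), use the hypercontractive inequality of Beckner (1992): for every $F\in L^2(\sigma)$,

$$\sum_jk^{-j}\|\Pi_jF\|_2^2\le\|F\|_{1+1/k}^2.$$

If $\sigma(B)=e^{-k}$, then $\|\mathbf 1_B\|_{1+1/k}\le e\,\sigma(B)$. Also,

$$\|g\|_{1+1/k}\le\sigma(g)^{k/(k+1)}\le e^2\sigma(g)+e^{-2k},$$

as one sees by comparing $\sigma(g)$ with $e^{-2(k+1)}$. By the Cauchy–Schwarz inequality,

$$\frac1{\sigma(B)}\Big|\sum_{j\ge1}\lambda_j\langle\Pi_j\mathbf 1_B,\Pi_jg\rangle\Big|\le\frac{4e\delta}{100}\big(e^2\sigma(g)+e^{-2k}\big)+e^{-2k}<\delta\sigma(g)+e^{-k}.$$

The left side is the absolute value of the average of $\rho_v(g)-\rho(1)\sigma(g)$ over $v\in B$. So neither of the two tails in (i) contains a set of measure $e^{-k}$. ∎

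### A.2 Proofs of the results in the paper

#### Proof of Theorem 1

It suffices to show that every score $S$ with finitely many values satisfies

$$\min_h\mathrm{AUC}(S^h)\le\Big(1-\frac{\theta^2}{36}\Big)\mathrm{AUC}(S)+\frac\theta4\,\mathrm{AUC}_\theta(f).\tag{5}$$

Iterating (5) from $\mathrm{AUC}(S_0)=1/2$ gives (4). The separable case follows by letting $\theta\uparrow2\gamma$.

Apply Lemma 1 with constant $h$. It yields a nondecreasing function of $S$ with a convex error curve and no larger loss, and its merges are merges of $S$. So assume that the curve of $S$ is convex, with area $L>0$. Let $a$ be as in Lemma 2, and put $\beta=\theta/2$ and $t=\tanh(\beta/2)$.

*Step 1: pooling.* Fix $u\in[0,\beta)$. For $i\in\mathbb Z$, let $(x_i,y_i)$ be the point of the curve with parameter $u+i\beta$, and set

$$a_i=a(u+i\beta),\qquad p_i=y_i-y_{i+1},\qquad q_i=x_{i+1}-x_i.$$

Each value of $S$ corresponds to a segment of the curve. Send each example to a uniformly random point of its segment. Cell $i$ consists of the examples that land between $(x_i,y_i)$ and $(x_{i+1},y_{i+1})$. It has masses $p_i$ and $q_i$ under $P$ and $Q$. Let $P_i$ and $Q_i$ be the conditional laws of the features in this cell.

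Rank the cells so that smaller $i$ means a higher score. The pieces of the curve on the axes are purely positive or purely negative, and they stay at the top and bottom.

Let $W_{ij}=\min\{p_iq_j,p_jq_i\}$. By convexity, $p_i/q_i$ is nonincreasing in $i$. Therefore

$$W_i:=\sum_jW_{ij}=p_ix_i+q_iy_i=x_{i+1}y_i-x_iy_{i+1}=2a_ia_{i+1}\sinh\beta,$$

and the pooled ranking has loss $\tilde L=\frac12\sum_iW_i$. Moreover,

$$p_iq_i=2a_ia_{i+1}\cosh\beta-a_i^2-a_{i+1}^2\le2a_ia_{i+1}(\cosh\beta-1)=tW_i.\tag{6}$$

Let $B=\sum_ip_iq_i$ be the mass of tied pairs.

*Step 2: breaking ties.* Given $h$, break the ties in cell $i$ by $h$ whenever $P_i(h)>Q_i(h)$. This lowers the loss by $\frac14\sum_ip_iq_i(P_i(h)-Q_i(h))_+$. For a fixed value of $h$, the resulting randomized score is stochastically nondecreasing in $S$, so Lemma 1 applies. Average over $h$ with the weights of $f$ and use Jensen's inequality to get

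$$\min_h\mathrm{AUC}(S^h)\le\tilde L-\frac14\sum_ip_iq_i\big(P_i(f)-Q_i(f)\big)_+.\tag{7}$$

*Step 3: comparing with $f$.* Put

$$\kappa_i=\frac{p_iq_i}{tW_i}\in[0,1],\qquad V_{ij}=\kappa_i\kappa_jW_{ij}.$$

The array $V$ is symmetric, satisfies $V_{ij}\le p_iq_j$, and has row sums at most $p_iq_i/t$. Since $\kappa_i\kappa_j\ge\kappa_i+\kappa_j-1$, its total mass is at least $2B/t-2\tilde L$.

Pointwise, $f(X)-f(X')\ge\theta-4\cdot\mathbf 1_{[f(X)-\theta\le f(X')]}$. Using the row sums and the symmetry of $V$, and then this inequality,

$$\begin{aligned}\frac1t\sum_ip_iq_i\big(P_i(f)-Q_i(f)\big)_+&\ge\sum_{i,j}V_{ij}\big(P_i(f)-Q_j(f)\big)\\&\ge\theta\Big(\frac{2B}t-2\tilde L\Big)-4\,\mathrm{AUC}_\theta(f).\end{aligned}$$

Substituting into (7) gives, for every $u$,

$$\min_h\mathrm{AUC}(S^h)\le(1+\beta t)\tilde L-\beta B+t\,\mathrm{AUC}_\theta(f).\tag{8}$$

*Step 4: averaging.* Let $u$ be uniform on $[0,\beta)$, and write $I=\int a(z)a(z+\beta)\,dz$. By Step 1 and (6),

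$$\mathbb E\tilde L=\frac{\sinh\beta}\beta I,\qquad\mathbb EB=\frac2\beta(I\cosh\beta-L).$$

Since $t\sinh\beta=\cosh\beta-1$, the first two terms on the right of (8) have mean

$$2L-\Big(1+\cosh\beta-\frac{\sinh\beta}\beta\Big)I\le2L-\Big(1+\frac{\beta^2}3\Big)\Big(1-\frac{\beta^2}6\Big)L\le\Big(1-\frac{\beta^2}9\Big)L.$$

Here Lemma 2 and $\beta\le1$ were used. Since $t\le\theta/4$, this proves (5). ∎

#### Proof of Theorem 3

Put $\Delta_0=\Delta(\gamma/4)/2$ and $\kappa=\Delta_0/(8\Lambda)$.

*Step 1: a ruler.* Call a function $\psi$ a *ruler* if

$$|\psi|\le2/\gamma,\qquad|P(\psi)-1|\le\tau,\qquad|Q(\psi)|\le\tau.$$

By separability, some $h\in\mathcal H$ has $P(h)-Q(h)\ge2\gamma$. List the functions $(h-b)/(a-b)$, where $h\in\mathcal H$ and $a,b$ range over a $\gamma\tau$-net of $[-1,1]$ with $a-b\ge\gamma$. All are bounded by $2/\gamma$, and at least one is a ruler. Assume for now that $\psi$ is a ruler.

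*Step 2: a test for zero means.* For each $w$, fix $(\gamma/4)$-close pairs $(p,q)$ and $(p',q')$ with the same $w$-combination and with losses differing by at least $\Delta_0$. There is a signed measure $e$ of total mass zero such that

$$p'-p=w_2e,\qquad q'-q=-w_1e.$$

It satisfies $|e|=|p'-p|+|q'-q|\le3(q+q')$ and $\|e\|\le2$. Let

$$(p_s,q_s)=(1-s)(p,q)+s(p',q'),\qquad F_w(s)=L(p_s,q_s).$$

Then $F_w$ is $2\Lambda$-Lipschitz and $|F_w(1)-F_w(0)|\ge\Delta_0$.

Given a function $\phi$ with $|\phi|\le1$ and a point $s\in[\kappa,1-\kappa]$, let $S_{w,s}$ be the score whose law at $x$ is

$$q_s+\psi(x)(p_s-q_s)+\frac\kappa6\,\phi(x)\,e.$$

This is a probability measure, because each of the last two terms has mass zero and variation measure at most $q_s/2$. The laws of $S_{w,s}$ under $P$ and $Q$ are obtained by replacing $\psi$ and $\phi$ with their means. Consequently, for $\lambda\in[0,2]$,

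$$\big\|(P(\phi),Q(\phi))-\lambda(w_2,-w_1)\big\|_1\le\tau\ \Longrightarrow\ \big|L(S_{w,s})-F_w(s+\kappa\lambda/6)\big|\le3\Lambda\tau.\tag{9}$$

The test evaluates $S_{w,s}$ for all $w$ in a $(\tau/2)$-net of the $\ell_1$ unit circle and all $s$ in a $\tau$-net of $[\kappa,1-\kappa]$. It *accepts* $\phi$ if every answer is within $4\Lambda\tau$ of $F_w(s)$.

Write $\lambda_\phi=|P(\phi)|+|Q(\phi)|$. If $\lambda_\phi\le\tau$, then (9) with $\lambda=0$ shows that the test accepts.

Conversely, suppose that the test accepts and $\lambda_\phi>0$. Some $w$ in the net satisfies the hypothesis of (9) with $\lambda=\lambda_\phi$. For this $w$ and every $s\in[\kappa,1-\kappa]$,

$$|F_w(s+\kappa\lambda_\phi/6)-F_w(s)|\le12\Lambda\tau.$$

Starting from $\kappa$, at most $6/(\kappa\lambda_\phi)$ such steps reach the interval $(1-\kappa,1]$. Hence $\Delta_0\le4\Lambda\kappa+72\Lambda\tau/(\kappa\lambda_\phi)$, which gives

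$$\lambda_\phi\le1152\,\Lambda^2\tau/\Delta_0^2.\tag{10}$$

*Step 3: measuring.* Let $|g|\le1$. For all $A$ and $B$ in a $\tau$-net of $[-1,1]$, apply the test to

$$\phi=\frac\gamma6\big(g-B-(A-B)\psi\big),$$

which satisfies $|\phi|\le1$. Since $\psi$ is a ruler, $6\lambda_\phi/\gamma$ is within $4\tau$ of $|P(g)-A|+|Q(g)-B|$. So the pair $(A,B)$ nearest to $(P(g),Q(g))$ is accepted. By (10), every accepted pair satisfies

$$|P(g)-A|+|Q(g)-B|\le\frac{7000\,\Lambda^2\tau}{\gamma\Delta_0^2}\le\frac{\gamma^2\varepsilon}{64\Lambda},$$

provided the constant in $\tau$ is small enough.

*Step 4: boosting.* Let $y=\pm1$ with equal probability, and draw $x$ from $P$ or $Q$ accordingly. Set $Z_h=yh(x)$. Step 3 provides the estimates needed in Lemma 3 for target error $\varepsilon/(4\Lambda)$. The sign of the resulting vote has class-conditional errors summing to at most $\varepsilon/(2\Lambda)$. By Definition 1, its loss is at most $\varepsilon/2$.

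Run Steps 2–4 for every $\psi$ in the list, abandoning a run if Step 3 accepts no pair. The scores $S_{w,s}$ are well defined even when $\psi$ is not a ruler. Evaluate all outputs and return the best. Its loss is at most $\varepsilon/2+2\tau\le\varepsilon$. Every loop has length polynomial in $|\mathcal H|$ and $1/\tau$. ∎

#### Proof of Theorem 4

Choose $w$ with $\Delta_w(r)<\tau/2$. Let $\delta=r/40$, take $m=\lceil Ck^3/\delta^2\rceil$ as in Lemma 5, and let $\eta$ be as in Lemma 4.

*Step 1: the distributions.* Examples are pairs $(x_0,x)$, where $x_0=\pm1$ and $x$ is on the sphere. Put $\chi=0$ if $|w_1+w_2|\ge\nu$, and $\chi=2\nu$ otherwise. Define reference laws $P^\circ$ and $Q^\circ$ by taking $x\sim\sigma$ independent of $x_0$, with

$$P^\circ\{x_0=\pm1\}=\frac{1\pm\chi}2,\qquad Q^\circ\{x_0=\pm1\}=\frac{1\mp\chi}2.$$

Let $a^\pm=w_1(1\pm\chi)/2$ and $b^\pm=w_2(1\mp\chi)/2$. Then $|a^\pm+b^\pm|\ge\nu/2$. This is clear if $\chi=0$, and otherwise it follows from $|w_1-w_2|=1$.

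Apply Lemma 4 to $(a^\pm,b^\pm)$ to obtain $\alpha^\pm,\beta^\pm,s_0^\pm$ and $\Psi^\pm$. Let $P_v$ and $Q_v$ have the same laws of $x_0$ as $P^\circ$ and $Q^\circ$. Given $x_0=\pm1$, let $x$ have law $\alpha^\pm_v$ under $P_v$ and $\beta^\pm_v$ under $Q_v$. Then

$$w_1(P_v-P^\circ)+w_2(Q_v-Q^\circ)=\sum_\pm\delta_{\pm1}\otimes\Psi_v^\pm.\tag{11}$$

The random pair is $(P_v,Q_v)$ with $v\sim\sigma$.

*Step 2: features and margin.* Let $n=\lceil4m^2/\eta^2\rceil$ and $\xi_l=-1+(2l-1)/n$ for $l\le n$. The binary features are

$$x_0,\qquad\mathrm{sign}(x_ix_j-\xi_l),\qquad x_0\,\mathrm{sign}(x_ix_j-\xi_l)\qquad(1\le i,j\le m,\ l\le n),$$

where a zero argument counts as positive. By Lemma 4(i), there are signs $\epsilon^\pm$ such that

$$\sum_\pm\frac{1\pm x_0}2\,\epsilon^\pm\Big(m\sum_{i,j}v_iv_jx_ix_j-(s_0^\pm)^2-\frac{\eta^2}2\Big)$$

is at least $\eta^2/2$ under $P_v$ and at most $-\eta^2/2$ under $Q_v$.

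Replace each $x_ix_j$ by $n^{-1}\sum_l\mathrm{sign}(x_ix_j-\xi_l)$, which differs from it by at most $1/n$. Since $\sum|v_iv_j|\le m$, the displayed function changes by at most $\eta^2/4$. It becomes a linear combination of stumps with $\ell_1$ norm at most $4m^2$.

So the margin is at least $\eta^2/(16m^2)$. If the constant in $\nu$ is large enough, this margin is at least $\gamma$, and the number of features is at most $3m^2/\gamma\le\gamma^{-2}$.

*Step 3: one evaluation.* Fix a score $S$. Let $u$ be its law under $(P^\circ+Q^\circ)/2$, and let $J=\lceil20\Lambda/\tau\rceil$. Split $[0,1]$ into consecutive intervals $I_1,\dots,I_J$ of equal length. With $U$ uniform on $[0,1]$, set

$$g_i(s)=\Pr\{u((-\infty,s))+U\,u(\{s\})\in I_i\}.$$

These functions sum to one and satisfy $u(g_i)=1/J$. They are also ordered: if $i<j$, $g_i(s)>0$ and $g_j(s')>0$, then $s\le s'$. For a probability vector $\mathbf a$, let $u_{\mathbf a}$ be the law with density $J\sum_ia_ig_i$ with respect to $u$.

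Let $p$ and $q$ be the laws of $S$ under $P_v$ and $Q_v$. Put $a_i=p(g_i)$ and $b_i=q(g_i)$. Define $a_i^\circ$ and $b_i^\circ$ in the same way from $P^\circ$ and $Q^\circ$; these lie within $\chi/J$ of $1/J$.

Apply Lemma 5 to $x\mapsto\mathbb E\,g_i(S(\pm1,x))$, using Lemma 4(ii), Lemma 4(iii) and (11). With probability at least $1-10Je^{-k}$, for all $i$,

$$|a_i-a_i^\circ|\le\delta a_i^\circ+e^{-k},\qquad|b_i-b_i^\circ|\le\delta b_i^\circ+e^{-k},$$

$$|w_1(a_i-a_i^\circ)+w_2(b_i-b_i^\circ)|\le2e^{-k}.$$

Work on this event. Assume $|w_2|\ge1/2$; the other case is symmetric. The vector

$$\mathbf b'=\mathbf b^\circ-(w_1/w_2)(\mathbf a-\mathbf a^\circ)$$

sums to one and satisfies $|b_i'-b_i|\le4e^{-k}$. By the choice of $k$, all entries of $\mathbf a,\mathbf b,\mathbf b',\mathbf a^\circ,\mathbf b^\circ$ lie within $r/(5J)$ of $1/J$. Thus $(u_{\mathbf a},u_{\mathbf b'})$ and $(u_{\mathbf a^\circ},u_{\mathbf b^\circ})$ are both $r$-close, and they have the same $w$-combination. Their losses differ by less than $\tau/2$.

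Since the $g_i$ are ordered, any threshold splits the support of at most one of them. Therefore $\|p-u_{\mathbf a}\|\le2/J$ and $\|q-u_{\mathbf b'}\|\le2/J+4Je^{-k}$. It follows that

$$|L(p,q)-L(u_{\mathbf a^\circ},u_{\mathbf b^\circ})|\le\Lambda\Big(\frac4J+4Je^{-k}\Big)+\frac\tau2\le\tau.\tag{12}$$

The *reference answer* $L(u_{\mathbf a^\circ},u_{\mathbf b^\circ})$ does not depend on $v$. It is at least $L_0-2\Lambda\nu$, because $P^\circ$ and $Q^\circ$ are at total variation distance $\chi\le2\nu$.

*Step 4: adaptivity.* Answer each evaluation with the reference answer when it is within $\tau$ of the truth, and with the truth otherwise.

Fix the randomness of the algorithm and run it on reference answers. This determines $N$ queries and one output, none of which depends on $v$. With probability at least $1-10J(N+1)e^{-k}\ge0.9$, inequality (12) holds for all of them. The actual run then coincides with this one, and its output has loss at least $L_0-2\Lambda\nu-\tau$. ∎

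#### Proof of Theorem 2

Sufficiency is Theorem 3.

Suppose the condition fails. Then for each $j$ there is $r_j\le1/2$ with $\Delta(r_j)<r_j^j$. One may assume $r_j\to0$: otherwise, since $\Delta$ is nondecreasing, it vanishes near zero, and the $r_j$ can be chosen again.

Suppose that $L$ is boostable. Take $\gamma=r_j^6$, $\varepsilon=L_0/2$, and stumps on at most $\gamma^{-2}$ binary features. For some fixed $K'\ge1$, the algorithm succeeds with $N\le r_j^{-K'}$ evaluations of tolerance $\tau=r_j^{K'}$.

For large $j$, one has $\Delta(r_j)<\tau/2$. In Theorem 4 with $r=r_j$, one also has $k=O(\log(1/r_j))$ and $\nu=O(r_j^2k^{12})\le r_j/40$. So, with probability at least $0.9$, the output has loss at least $L_0-o(1)>\varepsilon$. This is a contradiction. ∎

#### Proof of Theorem 5

(i) Take $m=\lceil Ck^3\rceil$ and then $\nu=C\gamma k^{12}\le1$. Apply Lemma 4 with $a=-(1-\nu)/2$ and $b=(1+\nu)/2$, so that $\alpha=\delta_0$. With probability $b$, let $x_0=1$ and $x\sim\beta_v$. Otherwise, let $x_0=-1$ and $x\sim\alpha_v$. With $\xi_l$ as in the proof of Theorem 4, set

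$$Y=x_0\cdot\big(1,(\mathrm{sign}(x_ix_j-\xi_l))_{i,j,l}\big).$$

Almost surely, $x_0(m\langle v,x\rangle^2-\eta^2/2)\ge\eta^2/2$. As in Step 2 of that proof, some linear form in $Y$ with $\ell_1$ norm at most one is therefore at least $3\gamma$.

Let $P$ be the law of $(Y,Y)$, and let $Q$ be uniform on the two points $\pm(\mathbf 1,-\mathbf 1)$. Averaging the linear form over the two copies gives a function $f_0$ that is at least $3\gamma$ under $P$ and zero under $Q$. Thus the vote $\frac23f_0-\gamma$ has margin $\gamma$. The number of features is bounded as before.

A vote $S$ on binary features is affine, say with linear part $\ell$. Put $y=\ell(\mathbf 1,-\mathbf 1)$. Then $\mathrm{AUC}(S)=\frac12-\frac12\mathbb E\,G(Y)$, where, with $\mathrm{sgn}\,0=0$,

$$G(Y)=\tfrac12\,\mathrm{sgn}(\ell(Y,Y)-y)+\tfrac12\,\mathrm{sgn}(\ell(Y,Y)+y).$$

The function $G$ is odd, so $G(Y)=x_0g(x)$ for some $g$ with $|g|\le1$. Hence

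$$\mathbb E\,G(Y)=a\alpha_v(g)+b\beta_v(g)=\nu\sigma(g)+\Psi_v(g).$$

Apply Lemma 5(ii) to $(1+g)/2$. With probability at least $1-e^{-k}$, the number $\frac12-\frac\nu2\sigma(g)$ is within $\tau$ of $\mathrm{AUC}(S)$. This number does not depend on $v$ and is at least $(1-\nu)/2$. Conclude as in Step 4 of the proof of Theorem 4.

(ii) Let $Z_h=(h(X)-h(X'))/2\in\{0,\pm1\}$, which satisfies the margin hypothesis of Lemma 3. Let $f$ be the vote with weights $\omega$, and put

$$S_\pm=\frac\theta2\big(-f\pm(1+\gamma/2)h\big).$$

These are votes, since their coefficients have $\ell_1$ norm at most one. The event $S_\pm(X)-S_\pm(X')>\theta$ holds exactly when $Z_h=\pm1$ and $\langle\omega,Z\rangle<\gamma/2$. Therefore

$$\mathrm{AUC}_\theta(S_-)-\mathrm{AUC}_\theta(S_+)=\mathbb E\big[Z_h\mathbf 1_{[\langle\omega,Z\rangle<\gamma/2]}\big].$$

Lemma 3 returns weights $\omega$ whose vote has AUC loss at most $\mathrm{err}(\omega)\le\varepsilon$. ∎

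#### Proof of Proposition 1

(i) Condition on the current score $S$. Every sublevel set of a merge has the form $\{h=1,S\in I\}\cup\{h=-1,S\in I'\}$, where $I$ and $I'$ are half-lines. These sets cut out $O(dn^3)$ subsets of any $n$ points.

By the Vapnik–Chervonenkis inequality, their empirical frequencies are all accurate within $\zeta=C\sqrt{\log(2dnT/\delta)/n}$. This holds in both classes and all rounds with probability at least $1-\delta$.

The AUC satisfies Definition 1 with $\Lambda=1$, so the chosen merge is within $4\zeta$ of the best one. The proof of (5) uses only the finitely many stumps in $f$. Adding $4\zeta$ to (5) and iterating proves the claim.

(ii) Write $\mathrm{AUC}=\frac12-\frac12\Gamma(p,q)$, where

$$\Gamma(p,q)=\iint\mathrm{sgn}(s-s')\,dp(s)\,dq(s')$$

is bilinear and antisymmetric. The contamination multiplies $\Gamma$ by $1-a-b>0$, as observed by Menon et al. (2015). So each round also minimizes the clean AUC over all merges, and (5) applies. ∎

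#### Proof of Proposition 2

A perturbation of $(p,q)$ moves the ROC curve by at most $\|q-q'\|$ horizontally and $\|p-p'\|$ vertically. This gives the Lipschitz property for AUC and partial AUC. It also gives it for P@k, which is read off where the curve meets the line $\pi\,\mathrm{TPR}+(1-\pi)\,\mathrm{FPR}=\alpha$. For the remaining losses it is immediate, as are the other conditions of Definition 1.

KS and the weighted misclassification error are functions of one linear combination of $p$ and $q$, so their defect is zero. For each of the other losses, fix $w$. It suffices to find $r$-close pairs $(p,q)$ and $(p+w_2e,\,q-w_1e)$ whose losses differ by at least $cr^2$.

*AUC.* The perturbation changes $\Gamma$ by $\Gamma(e,w_1p+w_2q)$. Take $e=\frac r{100}(\delta_1-2\delta_0+\delta_{-1})$, so that $\Gamma(e,\delta_s)=rs/100$ for $s\in\{0,\pm1\}$. Let $u$ be uniform on these three points, and let $u'=u+\frac r{12}(\delta_1-\delta_{-1})$.

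Use $(p,q)=(u',u)$ if $|w_1|\ge1/2$, and $(p,q)=(u,u')$ otherwise. Both the original and the perturbed pair are $r$-close, and $\Gamma$ changes by at least $r^2/1200$.

*Partial AUC, P@k and F-score.* Use $\pm1$-valued scores with true and false positive rates $(a,b)$. For $a,b\in(\alpha,1)$, the first two losses are smooth functions of $a/b$ with nonzero derivative. Their gradients are thus parallel to $(b,-a)$. For a fixed $z\in(\alpha,1)$, the gradients at $(z,z)$ and $(z+cr,z)$ have determinant of order $r$.

The F-score equals $2\pi a/(\pi+\pi a+(1-\pi)b)$. Its gradient at $(z,z)$ is parallel to $(\pi+(1-\pi)z,\,-(1-\pi)z)$, so two distinct values of $z$ give independent gradients.

In each case, at one of the two points, the derivative along $(w_2,-w_1)$ has absolute value at least $cr$. A step of length $c'r$, with $c'$ small, preserves $r$-closeness. By Taylor's theorem it changes the loss by at least a constant times $r^2$.

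*Margin-adjusted KS.* Use scores with values $-\theta,0,\theta$, and index their masses by $1,2,3$. Then

$$\mathrm{KS}_\theta=1-(q_1+p_3-1)_+.$$

Take $p_2=q_2=r/100$ and $q_1=p_3=\frac12+\frac r{20}$. Let $e=\frac{r^2}{400}(\delta_{-\theta}-\delta_0)$ if $|w_1|\ge1/2$, and $e=\frac{r^2}{400}(\delta_\theta-\delta_0)$ otherwise. Both pairs are $r$-close, and the loss changes by at least $r^2/800$.

The last column of the table follows from Theorem 2. ∎
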